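# Max Pooling of Fixed-Precision Numbers with Fewer Neurons than Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max pooling unit with $n$ nonnegative inputs can be replaced by $n$ ReLU neurons that play a knockout tournament. This paper asks how far that size can be reduced in neural networks (NNs) with layer-skipping connections, real weights, and exact arithmetic. We prove that for every fixed input precision, the tournament is not optimal once $n$ is large. The maximum of $n$ unsigned $b$-bit integers is computed exactly by a NN of size $n-\lfloor n/N\rfloor$, where $N=2^{O(b^28^b)}$ and the depth and weights are bounded in terms of $b$ alone. For inputs in $\{0,1,2\}$, size $n/2+O(\log n)$ suffices. As a lower bound, we show that for $b\ge 10$, a NN of any depth needs more than $\frac{b-5}{b+7}(n-1)$ neurons, so the optimal leading constant is always below 1 but tends to 1. For real inputs, or integer inputs of sufficiently high precision, size $n+k$ requires depth at least $\log_2\frac{n}{k+2}+2$, which the tournament attains for $k=0$.

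**Keywords:** Max pooling · ReLU · Network size · Limited precision · Lower bound

## 1 Introduction

Convolutional neural networks combine layers of ReLU (rectified linear unit) neurons with pooling layers, which usually return the maximum of each window of a feature map. Methods designed for pure ReLU networks can be applied to them after every pooling unit has been replaced by an equivalent subnetwork. The number of neurons that this replacement needs measures the power of max pooling.

The classical replacement is a binary tree of pairwise maxima [2]. Šíma and Cabessa [11] observed that with layer-skipping connections, each match of this tournament costs a single neuron. The maximum $\mathrm{MAX}_n$ of $n$ nonnegative numbers is thus computed by a neural network (NN) of size $n$, including the output neuron, and depth $\lceil\log_2 n\rceil+1$. For inputs of a fixed data type, they also obtained constant depth at the price of quadratic size.

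We ask whether limited precision can instead be used to bring the size *below* $n$. This seems unlikely, because $n-1$ candidates have to be eliminated and each neuron makes only one comparison. Nevertheless, a deep tournament on few possible values must contain many ties, and a neuron that sees a tie can do other work.

We give two upper bounds (Section 3) in the model of [11], where only the inputs have limited precision (Section 2). For inputs in $\{0,1,2\}$, about $n/2$ neurons suffice (Theorem 1). Our main result is that for every $b$, the maximum of $b$-bit integers can be computed in constant depth and size $n-\lfloor n/N\rfloor$, where $N$ depends only on $b$ (Theorem 2). For a fixed data type and large $n$, this NN is both smaller and shallower than the tournament. The constant $N$ is huge, so the result concerns what is possible in principle.

We then give two lower bounds for arbitrary real weights (Section 4). For $b\ge10$ and any depth, at most a fraction $12/(b+7)$ of the tournament's hidden neurons can be saved (Theorem 3). At high precision, a NN of size $n+k$ has depth at least $\log_2\frac n{k+2}+2$ (Theorem 4). In particular, $O(\log^2 n)$ input bits make it impossible to improve either the size or the depth of the tournament without worsening the other. For real inputs, this tradeoff is tight up to an additive term $o(\log k)$ (Corollary 1).

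Earlier work suggested that about $n$ neurons are indispensable. Rabin [7] proved that $n-1$ linear tests are needed to find the largest of $n$ reals. Safran et al. [9] showed that a layered NN needs $n$ neurons in its first hidden layer even to approximate $\mathrm{MAX}_n$ closely on the unit cube. Both results concern a continuous domain, and we know of no earlier construction of size less than $n$ for integers with two or more bits. On discrete domains, the linear lower bound of Vardi et al. [12] for set disjointness carries over to $\mathrm{MAX}_n$, since two sets intersect exactly when the sum of their characteristic vectors has maximum 2. It does not determine the leading constant. A phenomenon similar to ours is known in integer programming, where the vertices of a simplex can be cut out of the lattice by fewer inequalities than the dimension [1].

The depth needed for $\mathrm{MAX}_n$ on real inputs has recently been settled. Logarithmic depth is necessary for integer weights [6] but not for rational ones. After a first improvement by Bakaev et al. [3], Brunck et al. [5] and, concurrently, others (e.g. [13]) proved that two hidden layers suffice when the size is unrestricted. Safran [8], extending [9], proved that depth $d$ requires width $\Omega\big(n^{1+1/(2^{d-2}-1)}\big)$ for $3\le d\le\log_2\log_2 n$. Theorem 4 uses their idea of removing one layer at a time by means of a graph on the inputs. We add an exact count of the neurons spent and a control of the precision, which makes the argument informative up to logarithmic depth.

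## 2 A Formal Model of NNs with Inputs of Limited Precision

Following [11], a NN $\mathcal N$ is a directed acyclic graph with $n$ input units and one output neuron. The state $z_i$ of the $i$th input unit is the input $x_i\ge0$. Every other unit $j$ is a neuron with *excitation* $\xi_j$ and state $z_j$ given by

$$\xi_j=w_{j0}+\sum_{i\to j}w_{ji}z_i\,,\qquad z_j=R(\xi_j)=\max(0,\xi_j)\,,\tag{1}$$

where the weights $w_{ji}$ and the bias $w_{j0}$ are real numbers. Neurons other than the output are *hidden*. The *size* of $\mathcal N$ is its number of neurons. The *layer* of a neuron is the length of a longest path that leads to it from an input, and the *depth* of $\mathcal N$ is the layer of the output, which is the only neuron in the last layer. The *weight* of $\mathcal N$ is the largest $|w_{ji}|$ over its connections. We say that $\mathcal N$ computes $\mathrm{MAX}_n$ *on $b$-bit inputs* if its output equals $\max(x_1,\dots,x_n)$ whenever all $x_i\in\{0,\dots,2^b-1\}$.

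By a *signal* we mean an affine function of the inputs and of the states of neurons built so far. Signals cost nothing, because their coefficients can be absorbed into the weights of later neurons. For signals $u,v$, one neuron provides

$$\max(u,v)=v+R(u-v)\,.\tag{2}$$

A *tournament* therefore finds the maximum of $k$ signals with $k-1$ neurons in $\lceil\log_2k\rceil$ layers [11].

Three more standard operations are available when the set of admissible inputs is finite. We write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition. A *test* of a signal $u$ costs two neurons, since for sufficiently small $\delta>0$,

$$[u>0]=\big(R(u)-R(u-\delta)\big)/\delta\,.\tag{3}$$

The *product* of $u$ with a signal $f\in\{0,1\}$ costs one neuron, since for a constant $\Lambda\ge|u|$,

$$f\cdot u=R\big(u+\Lambda(2f-1)\big)-\Lambda f\,.\tag{4}$$

Finally, if $0\le u<2^k$, then all binary digits of $\lfloor u\rfloor$ can be *extracted* with $2k$ neurons, by testing and subtracting them from the most significant one down (cf. [4]).

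## 3 Upper Bounds

We begin with three input values. The construction shows how one neuron can carry two pieces of information at different scales, while the cost of separating the scales is shared among many neurons.

**Theorem 1.** *The maximum of $n\ge2$ numbers from $\{0,1,2\}$ can be computed by a NN of size $n/2+O(\log n)$.*

*Proof.* Arrange the inputs into $m=\lceil n/2\rceil$ pairs $(u_i,v_i)$, $0\le i<m$, adding a zero if $n$ is odd. The integer $g_i=u_i+3v_i-4$ satisfies $|g_i|\le4$ and vanishes only for the pair $(1,1)$. Let $K=2\cdot5^m$ and use $m$ neurons to form

$$Z=\sum_{i=0}^{m-1}R\big(K(2u_i+2v_i-3)+5^ig_i\big)\,.\tag{5}$$

The $i$th excitation is positive exactly when $i\in I=\{i\mid u_i+v_i\ge2\}$. Hence $Z=KA+G$, where

$$A=\sum_{i\in I}(2u_i+2v_i-3)\in\{0,\dots,5m\}\,,\qquad G=\sum_{i\in I}5^ig_i\,,\qquad |G|<K/2\,.\tag{6}$$

We extract $A=\lfloor Z/K+1/2\rfloor$ with $O(\log n)$ neurons, which makes $G$ a signal. No nonzero $g_i$ is divisible by 5, so $G=0$ holds exactly when all pairs in $I$ equal $(1,1)$, that is, when no input equals 2. The maximum is therefore $[\sum_ix_i>0]+[G>0]+[-G>0]$. □

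For more input values, a single test no longer reduces a pair to one possibility. We then keep the tournament, but add a tiny multiple of an additional *guest* input to the excitation of each match. If the match is a tie, its neuron applies the rectifier to the guest. We run many tournaments in parallel and show that at some common node almost all of them are tied. Reading the results at that node costs much less than one neuron per guest, even after the few guests that met no tie are processed separately.

**Theorem 2.** *For every integer $b\ge1$ there is an integer $N=2^{O(b^28^b)}$ such that for every $n\ge2$, the function $\mathrm{MAX}_n$ on $b$-bit inputs can be computed by a NN of size at most $n-\lfloor n/N\rfloor$, depth at most $N$, and weight bounded by a constant that depends only on $b$.*

*Proof.* We use the parameters

$$\begin{gathered}M=2^b-1\,,\quad B=256\,b\,2^b\,,\quad p=3b+8\,,\quad r=8(2b+1)BM^2\,,\\ m=2^r\,,\quad T=mBM\,,\quad F=\left\lfloor\frac m{8b+4}\right\rfloor,\quad N=Tm+mB\,.\end{gathered}\tag{7}$$

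Note that $2BM<2^p$ and $N=2^{O(b^28^b)}$. Further, let $\Omega=2^{pmM}$, $\varepsilon=1/(16MT\Omega)$, and $\eta_\ell=\varepsilon^{r+1-\ell}$ for $0\le\ell\le r$. We first build a *block* that produces the maximum of $N$ inputs as a signal, using at most $N-mB/2$ neurons.

*Perturbed tournaments.* The block has $mB$ guest inputs $y_{ij}$, where $i\in\{1,\dots,m\}$ is the *group* of the guest and $j\in\{1,\dots,B\}$. Consider the $T$ triples $\tau=(i,j,t)$ with $t\in\{0,\dots,M-1\}$, and put $\beta_\tau=y_{ij}-t$, so that $|\beta_\tau|\le M$.

Fix a complete binary tree of height $r$, which has $m$ leaves. The other $Tm$ inputs of the block are denoted $X_{\tau v}$, one for each triple $\tau$ and leaf $v$. For every $\tau$ and every node $v$ of height $\ell\ge1$ with children $v',v''$, we introduce one neuron with excitation $\xi_{\tau v}$ and define a signal $X_{\tau v}$ by

$$\xi_{\tau v}=X_{\tau v'}-X_{\tau v''}+\eta_\ell\beta_\tau\,,\qquad X_{\tau v}=X_{\tau v''}+R(\xi_{\tau v})\,.\tag{8}$$

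This takes $T(m-1)$ neurons. Observe that $|\xi_{\tau v}|=2R(\xi_{\tau v})-\xi_{\tau v}$ is also a signal.

Let $\mu_{\tau v}$ be the true maximum of the inputs of tournament $\tau$ in the subtree of $v$, and let $\Delta_{\tau v}=\mu_{\tau v'}-\mu_{\tau v''}$, which is an integer. Since $X_{\tau v}=\max(X_{\tau v'}+\eta_\ell\beta_\tau,\,X_{\tau v''})$, induction on the height gives

$$|X_{\tau v}-\mu_{\tau v}|\le M(\eta_1+\dots+\eta_\ell)\le2M\eta_\ell\,.\tag{9}$$

Thus $\xi_{\tau v}$ differs from $\Delta_{\tau v}+\eta_\ell\beta_\tau$ by at most $4M\eta_{\ell-1}=4M\varepsilon\eta_\ell$. If $\Delta_{\tau v}\ne0$, then $\xi_{\tau v}$ has the sign of $\Delta_{\tau v}$, because $\eta_\ell(M+4M\varepsilon)<1$. In all cases we obtain

$$|\xi_{\tau v}|=|\Delta_{\tau v}|+\eta_\ell(g_{\tau v}+\theta_{\tau v})\,,\qquad g_{\tau v}=\begin{cases}|\beta_\tau|&\text{if }\Delta_{\tau v}=0\\ \operatorname{sgn}(\Delta_{\tau v})\,\beta_\tau&\text{otherwise,}\end{cases}\tag{10}$$

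where $|\theta_{\tau v}|\le4M\varepsilon$.

*A node with many ties.* Let $E_v=\sum_\tau|\Delta_{\tau v}|$ and $S_v=\sum_\tau\mu_{\tau v}\in[0,TM]$. Every internal node satisfies

$$S_v=\tfrac12(S_{v'}+S_{v''})+\tfrac12E_v\,.\tag{11}$$

Average (11) over the nodes of height $\ell$ and sum over $\ell=1,\dots,r$. The terms with $S$ telescope, so the $r$ averages of $E_v$ add up to at most $2TM$. Hence some internal node has $E_v\le2TM/r=m/(8b+4)$, and so $E_v\le F$ because $E_v$ is an integer.

By (10), the signal $\sum_\tau|\xi_{\tau v}|$ differs from $E_v$ by at most $T\varepsilon(M+1)\le1/4$. One test against $F+1/2$ thus gives $e_v=[E_v\le F]$. Order the internal nodes arbitrarily and let $f_v=R\big(e_v-\sum_{u<v}e_u\big)$. Then $f_v=1$ for the first node $v^*$ with $E_{v^*}\le F$, and $f_v=0$ for all other nodes. This step takes $3(m-1)$ neurons.

*Reading the selected node.* For each internal node $v$, of height $\ell$, we pack the results of all its matches into the signal

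$$P_v=\sum_{\tau=(i,j,t)}2^{p((i-1)M+t)}\big(|\xi_{\tau v}|+\eta_\ell M\big)=A_v+\eta_\ell(G_v+\Theta_v)\,.\tag{12}$$

The second equality is (10), where $A_v$ and $G_v$ are the integers whose digits in base $2^p$ at position $(i-1)M+t$ are

$$A_{vit}=\sum_{j=1}^B|\Delta_{(i,j,t)v}|\qquad\text{and}\qquad G_{vit}=\sum_{j=1}^B\big(g_{(i,j,t)v}+M\big)\,.\tag{13}$$

These are valid digits, as they lie in $\{0,\dots,2BM\}$ and $2BM<2^p$. Consequently $0\le A_v,G_v<\Omega$. Moreover, $|\Theta_v|\le T\Omega\cdot4M\varepsilon=1/4$ and $|P_v-A_v|\le\varepsilon\Omega\le1/4$.

We form $P_{v^*}=\sum_vf_vP_v$ by (4) and extract the digits of $A_{v^*}=\lfloor P_{v^*}+1/2\rfloor$. Writing $\ell(v)$ for the height of $v$, we then form

$$\sum_vf_v\cdot\frac{P_v-A_{v^*}}{\eta_{\ell(v)}}=G_{v^*}+\Theta_{v^*}\tag{14}$$

and extract the digits of $G_{v^*}$ in the same way. All numbers (13) for $v=v^*$ are now signals, at a cost of $2(m-1)+4pmM$ neurons.

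*Maxima of the groups.* Call group $i$ *spoiled* if $\sigma_i=[\sum_tA_{v^*it}>0]$ equals 1. Each spoiled group contributes at least 1 to $E_{v^*}$, so there are at most $F$ of them. By (10) and (13), the signal

$$H_{it}=G_{v^*it}-BM+\sum_{j=1}^B\beta_{(i,j,t)}=\sum_{j=1}^B\big(g_{(i,j,t)v^*}+\beta_{(i,j,t)}\big)\tag{15}$$

is at most $2\sum_jR(y_{ij}-t)$, with equality if group $i$ is not spoiled. It follows that

$$U_i=\sum_{t=0}^{M-1}[H_{it}>0]\ \le\ \max_jy_{ij}\,,\tag{16}$$

again with equality if the group is not spoiled. All $\sigma_i$ and $U_i$ together take $2m+2mM$ neurons.

The spoiled groups are pushed onto a stack that is stored in one number, as in [10]. Let $Y_i=\sum_j2^{b(j-1)}y_{ij}$, $Z_0=0$, and

$$Z_i=Z_{i-1}+\sigma_i\cdot\big((2^{bB}-1)Z_{i-1}+Y_i\big)\quad\text{for }i=1,\dots,m\,.\tag{17}$$

Then $Z_m<2^{bBF}$, and its $BF$ digits in base $2^b$ are the guests of the spoiled groups, padded with zeros. Computing $Z_m$ and extracting these digits takes $m+2bBF$ neurons.

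*The output of the block.* We run an ordinary tournament on the $T$ signals $X_{\tau v}$ at the root, the $m$ signals $U_i$, and the $BF$ digits of $Z_m$. This takes $T+m+BF-1$ neurons. By (9) and (16), the result is within $2M\varepsilon\le1/4$ of the maximum of all $N$ inputs. Adding $1/2$ and extracting the integer part gives the exact maximum with $2b$ more neurons.

Since $2b\le m$, the total number of neurons in the block is at most

$$Tm+m(4pM+2M+10)+(2b+1)BF\,.\tag{18}$$

By (7), we have $4pM+2M+10\le(12b+34)2^b\le B/4$ and $(2b+1)BF\le mB/4$. Thus (18) is at most $Tm+mB/2=N-mB/2$, as claimed.

*Arbitrary $n$.* Let $q=\lfloor n/N\rfloor$. For $q=0$ the ordinary tournament suffices. Otherwise we apply $q$ blocks in parallel, and one tournament to the fewer than $N$ inputs left over. This yields at most $q+1$ signals $a_k\in\{0,\dots,M\}$, whose maximum equals

$$\sum_{t=0}^{M-1}\big(D_t-R(D_t-1)\big)\,,\qquad\text{where}\quad D_t=\sum_kR(a_k-t)\,.\tag{19}$$

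Formula (19) needs two layers with at most $(q+2)M$ neurons in total, followed by the output neuron. As $mB/2\ge3M+2$, the size is at most

$$n-q\,mB/2+(q+2)M+1\le n-q\,.\tag{20}$$

Each block and the leftover tournament have at most $N-3$ layers, so the depth is at most $N$. All weights come from a finite set that does not depend on $n$. □

Theorem 2 applies after rescaling to every finite set of nonnegative rationals, and hence to the finite nonnegative values of any fixed-point or floating-point data type. The precision may also grow slowly with $n$. For $b\le\frac14\log_2\log_2n$ we have $N=n^{o(1)}$, so $n^{1-o(1)}$ neurons are saved.

## 4 Lower Bounds

We now show that the fraction of neurons that can be saved tends to zero as the precision grows, uniformly in $n$. The proof finds a linear region that contains many grid points on which the maximum is constant. If this region has too few facets, it also contains a grid point on which the NN returns the same constant although the maximum is larger.

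**Theorem 3.** *Let $b\ge10$ and $n\ge2$. Every NN that computes $\mathrm{MAX}_n$ on $b$-bit inputs has at least $\frac{b-5}{b+7}(n-1)$ hidden neurons, regardless of its depth and weights.*

*Proof.* Let $h$ be the number of hidden neurons, and put $\nu=n-1$, $L=\lfloor2^{(b-1)/2}\rfloor-1$, and $t=L^2+2L-2$. We fix $x_n=t$ and regard the NN as a function of $x\in\mathbb R^\nu$.

Declare each hidden neuron active or inactive, and replace its rectifier by the identity or by zero accordingly. All excitations then become affine functions of $x$. Requiring them to be nonnegative for the active neurons and nonpositive for the inactive ones defines a polyhedron by $h$ inequalities. By induction on the layers, the true excitations, including that of the output, agree with these affine functions on the polyhedron. The $2^h$ polyhedra obtained in this way cover $\mathbb R^\nu$.

For $a\in\{0,\dots,L-1\}^\nu$, let $x(a)=L^2\mathbf 1+2a$, where $\mathbf 1$ is the all-ones vector. One of the polyhedra, $P$, contains $x(a)$ for all $a$ in a set $A$ with

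$$|A|\ge L^\nu/2^h\,.\tag{21}$$

Let $\varphi$ be the affine function that gives the output excitation on $P$. No coordinate of $x(a)$ exceeds $t>0$, so $\varphi(x(a))=t$ for every $a\in A$.

For $\sigma\in\{0,\dots,2L-2\}^\nu$, define $A_\sigma=\{a\in A\mid\sigma-a\in A\}$. We claim that

$$|A_\sigma|^2\le(L+1)^h\prod_{i=1}^\nu(2L-1-\sigma_i)\,.\tag{22}$$

Assume $A_\sigma\neq\emptyset$ and let $c=L^2\mathbf 1+\sigma$. Write the inequalities of $P$ as $\lambda_j(x-c)\ge-m_j$ for $j=1,\dots,h$, where the $\lambda_j$ are linear forms. For $a\in A_\sigma$, both $x(a)=c+(2a-\sigma)$ and $x(\sigma-a)=c-(2a-\sigma)$ belong to $P$. Hence $\varphi(c)=t$ and $|\lambda_j(2a-\sigma)|\le m_j$. In particular, the values of $\lambda_j$ on $A_\sigma$ lie in an interval of length $m_j$.

Consider the set

$$Q=\{a+La'\mid a,a'\in A_\sigma\}\subseteq\{0,\dots,L^2-1\}^\nu\,.\tag{23}$$

It has $|A_\sigma|^2$ elements, by uniqueness of the expansion in base $L$. The values of $\lambda_j$ on $Q$ lie in an interval of length $(L+1)m_j$. Cutting each of these intervals into $L+1$ equal parts divides $Q$ into at most $(L+1)^h$ classes, such that any difference $v$ of two elements of one class satisfies $|\lambda_j(v)|\le m_j$ for all $j$.

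For such a difference, $c+v\in P$. The linear part of $\varphi$ vanishes on differences of elements of $A$, and therefore on $v$, so the NN outputs $t$ at $c+v$. The coordinates of $c+v$ are integers between $1$ and $2L^2+2L-3<2^b$, so this output is the true maximum. Thus $v_i\le t-c_i=2L-2-\sigma_i$ for every $i$. Within one class, the $i$th coordinate therefore takes at most $2L-1-\sigma_i$ values, which proves (22).

Every pair in $A\times A$ has exactly one sum $\sigma$. Using (21), (22), and $\sum_{k=1}^{2L-1}\sqrt k\le\frac23(2L)^{3/2}$, we get

$$\frac{L^{2\nu}}{4^h}\le|A|^2=\sum_\sigma|A_\sigma|\le(L+1)^{h/2}\Big(\tfrac23(2L)^{3/2}\Big)^\nu.\tag{24}$$

After squaring, this reduces to $(9L/32)^\nu\le(16(L+1))^h$. We have $16(L+1)\le2^{(b+7)/2}$. For $b\ge10$, also $L>2^{(b-1)/2}-2\ge\frac89\,2^{(b-1)/2}$, which means $9L/32\ge2^{(b-5)/2}$. Hence $(b-5)\nu\le(b+7)h$. □

Table 1 evaluates the bound for common pooling windows. For example, the tournament has optimal size for $2\times2$ pooling of 32-bit integers. In general, Theorem 3 shows that size $n$ is optimal whenever $b\ge12n$.

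| window | $2\times2$ | $3\times3$ | $4\times4$ | $7\times7$ |
|---|---|---|---|---|
| 16-bit inputs | 3 | 5 | 9 | 24 |
| 32-bit inputs | 4 | 7 | 12 | 35 |
| 64-bit inputs | 4 | 8 | 14 | 41 |
| size of the tournament | 4 | 9 | 16 | 49 |

**Table 1.** Lower bounds from Theorem 3 on the size, including the output neuron, of NNs that implement max pooling of unsigned integers.

For shallow NNs, far fewer than $12n$ bits already exclude any saving. The next theorem also bounds the number of extra neurons needed to make a NN shallower than the tournament.

**Theorem 4.** *Let $n\ge2$, and let a NN of size $s$ and depth $d$ compute $\mathrm{MAX}_n$ on $b$-bit inputs, where $b\ge(d-1)\log_2(8sn^2)+2$. Then*

$$s\ge n\qquad\text{and}\qquad d\ge\log_2\frac n{s-n+2}+2\,.\tag{25}$$

*In particular, (25) holds for every NN that computes $\mathrm{MAX}_n$ on all nonnegative reals.*

*Proof.* Let $K=8sn^2$ and $\rho_\ell=K^{d-1-\ell}$, and let $e_\ell$ be the number of neurons in layer $\ell$. For $\ell=0,\dots,d-1$, we construct nested cubes $C_\ell=c^\ell+[-\rho_\ell,\rho_\ell]^n$ with integer centers, and nonempty sets $S_\ell\subseteq\{1,\dots,n\}$ of cardinality $n_\ell$, such that:

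- every coordinate of $c^\ell$ with index in $S_\ell$ equals $\max_ic^\ell_i$;
- the states of all neurons in layers $1,\dots,\ell$ are affine on $C_\ell$.

We start with $S_0=\{1,\dots,n\}$ and $c^0=(\rho_0+1)\mathbf 1$. By the assumption on $b$, all integer points of $C_0$ are positive $b$-bit inputs.

Let $\ell\ge1$. The excitations in layer $\ell$ are affine on $C_{\ell-1}$, and we may ignore the constant ones. Write each of the others, up to a positive factor, as $\xi(x)=a_0+\sum_{i=1}^na_ix_i$ with $\max_{i\ge1}|a_i|=1$. If $n_{\ell-1}\ge2$, then for each such excitation we join by an edge two indices in $S_{\ell-1}$ with the largest values of $|a_i|$. This gives a graph on $S_{\ell-1}$ with at most $e_\ell$ edges.

Delete vertices of degree at least 2, one at a time, as long as there are any. Say that $\alpha$ vertices are deleted and a matching of $\gamma$ edges remains. Delete one endpoint of each of these edges, and let $S_\ell$ be the nonempty independent set that is left. We have $n_{\ell-1}=n_\ell+\alpha+\gamma$, $e_\ell\ge2\alpha+\gamma$, and $\gamma\le n_\ell$. The excess $k_\ell=e_\ell-(n_{\ell-1}-n_\ell)$ is thus at least $\alpha$, which gives

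$$k_\ell\ge0\qquad\text{and}\qquad n_{\ell-1}\le2n_\ell+k_\ell\,.\tag{26}$$

Next choose $u_0$ and $u_i$, for $i\in\{1,\dots,n\}\setminus S_\ell$, independently and uniformly from $\{0,\dots,\rho_{\ell-1}/2\}$. Obtain $c^\ell$ from $c^{\ell-1}$ by adding $u_0$ to all coordinates in $S_\ell$ and subtracting $u_i$ from each other coordinate $i$. The coordinates in $S_\ell$ remain maximal, and $C_\ell\subseteq C_{\ell-1}$.

In each $\xi(c^\ell)$, some random variable has a coefficient of magnitude at least $1/(2n)$. Indeed, suppose that $|a_i|<1/(2n)$ for all inputs $i\notin S_\ell$. Then $|a_{i^*}|=1$ for some $i^*\in S_\ell$. The edge of this excitation, if there is one, has an endpoint outside $S_\ell$. Hence $|a_i|<1/(2n)$ for all other $i\in S_\ell$, and the coefficient of $u_0$ has magnitude at least $1/2$.

When the remaining variables are fixed, at most $4n^2\rho_\ell$ values of this variable give $|\xi(c^\ell)|<n\rho_\ell$. This event thus has probability less than $8n^2/K=1/s$, so some choice of $c^\ell$ avoids it for all neurons in layer $\ell$. For that choice, none of their excitations changes sign on $C_\ell$, and their states are affine there. This completes the construction.

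The output excitation is affine on $C_{d-1}$, whose radius is 1, and it equals the maximum at the integer points of this cube. If $n_{d-1}\ge2$, then increasing one coordinate of the center in $S_{d-1}$ by 1 increases the maximum, while decreasing it by 1 leaves the maximum unchanged. No affine function behaves in this way, so $n_{d-1}=1$. It follows that $\sum_{\ell=1}^{d-1}k_\ell=(s-1)-(n-1)=s-n$. By (26), this number is nonnegative and

$$n\le2^{d-1}+\sum_{\ell=1}^{d-1}2^{\ell-1}k_\ell\le2^{d-2}(s-n+2)\,,\tag{27}$$

which proves (25). □

For $s=n$, the bound (25) gives exactly the depth $\lceil\log_2n\rceil+1$ of the tournament. If $b\ge3(\log_2n+1)^2+2$, then Theorem 4 applies to every NN whose size and depth do not exceed those of the tournament, so neither of them can be smaller. For real inputs, the dependence on the number of extra neurons is nearly optimal as well.

**Corollary 1.** *Let $d(n,k)$ be the least depth of a NN of size at most $n+k$ that computes $\mathrm{MAX}_n$ on all nonnegative reals. For every $\delta>0$ there is a constant $C$ such that for $n\ge2$ and $1\le k\le n$,*

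$$\log_2(n/k)\le d(n,k)\le\log_2(n/k)+\delta\log_2k+C\,.\tag{28}$$

*Proof.* The lower bound follows from (25), since $k+2\le4k$. For the upper bound, fix an integer $t\ge2$ with $2/\log_2t\le\delta$. By [5, Theorem 1], $\mathrm{MAX}_t$ is computed on $\mathbb R^t$ by a ReLU network with two hidden layers and an affine output. Let $c$ be its number of hidden neurons.

If $k<c$, the tournament suffices. Otherwise let $m=\lfloor k/c\rfloor\ge k/(2c)$. The first $\lceil\log_2(n/m)\rceil$ rounds of the tournament use fewer than $n$ neurons and leave at most $m$ signals. A $t$-ary tree of at most $m-1$ copies of the network for $\mathrm{MAX}_t$ finds their maximum with at most $k$ neurons in $2\lceil\log_tm\rceil\le\delta\log_2k+2$ layers. Adding the output neuron gives (28). □

## 5 Conclusion

We studied whether the $n$ neurons of the knockout tournament are necessary for max pooling. For every fixed data type and large $n$ they are not: a constant fraction can be saved even in constant depth (Theorem 2), and almost one half for inputs in $\{0,1,2\}$ (Theorem 1). This fraction vanishes as the precision grows (Theorem 3). At high precision, size $n$ also forces the full depth of the tournament (Theorem 4), although two hidden layers suffice when the size is unrestricted.

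Our bounds on the fraction that can be saved for $b$-bit inputs and large $n$ remain far apart. It is at least $2^{-O(b^28^b)}$ and, for $b\ge10$, at most $12/(b+7)$. Determining its true order is the main open problem. We also do not know whether the saving of Theorem 2 can be achieved with unit weights.
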